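\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithmic}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\title{A Collision Algorithm with Optimal Sample Complexity for the R\'enyi Entropy Rate of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the R\'enyi entropy rate of order $\alpha>1$ of a $K$-state Markov chain from one trajectory. Obremski and Sk\'orski proved a lower bound of order $K^{2-1/\alpha}$ and asked how to improve on the plug-in estimator, which needs order $K^2$ samples. We determine the sample complexity for reversible chains with a spectral gap and stationary probabilities at least $1/(2K)$. It is of order $K^{2-1/\alpha}\log K$ for integer $\alpha$, $K^2/\log K$ for non-integer $\alpha$, and $K^2\log K$ for min-entropy. For integer orders, the optimal estimator is the Perron root of a matrix of collision counts. We analyze it by treating the entropy rate as a risk-sensitive cost and passing to the twisted kernel. Without reversibility, the sample complexity for finite $\alpha$ is $\exp(\Theta(\log^2K))$, even when the mixing time is constant.
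\end{abstract}

\section{Introduction}

We begin with the estimation problem and its connection to risk-sensitive control, and then review what is known.

\subsection{Introduction to R\'enyi Entropy Rate Estimation}

R\'enyi entropies of order $\alpha>1$, in particular collision entropy ($\alpha=2$) and min-entropy ($\alpha=\infty$), measure how much randomness can be extracted from a source. For independent samples on $K$ symbols, an entropy of integer order can be estimated from about $K^{1-1/\alpha}$ samples \cite{AOST}, far fewer than are needed to learn the distribution. We ask whether a similar saving is possible for a Markov source. The difficulty is that the entropy rate is determined by the Perron root of the matrix $(p(i,j)^\alpha)$, so it is not a sum over states. With $o(K^2)$ observations, most entries of this matrix are never sampled.

A related idea appears in the actor-critic algorithm of Guin, Borkar and Bhatnagar \cite{GBB}. The sensitivity of a risk-sensitive cost is governed by a twisted chain, which cannot be sampled. They evaluate it from transitions of the original chain, each weighted by a one-step importance ratio formed from the Perron eigenvector. The R\'enyi entropy rate is a risk-sensitive cost, and the same reweighting turns collision counts into an unbiased sample of the twisted kernel. The error of the estimated Perron root can then be bounded through the return probabilities of the twisted chain.

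Section~\ref{framework} sets up the problem and the twisted kernel. Section~\ref{algo} gives the algorithm, Section~\ref{analysis} analyzes it, and Section~\ref{lower} proves that it is optimal. Sections~\ref{nonint} and~\ref{nonrev} treat non-integer orders and non-reversible chains. Section~\ref{conclusion} lists what remains open.

\subsection{Other Related Work}

The eigenvalue formula for the entropy rate can be found in \cite{RAC}. Kamath and Verd\'u \cite{KV} began the finite-sample study of its estimation and showed that mixing assumptions are necessary. The closest work is that of Obremski and Sk\'orski \cite{OS}. They prove that rapidly mixing chains require $\Omega(K^{2-1/\alpha})$ samples, which is $\Omega(K^{3/2})$ for collision entropy and $\Omega(K^2)$ for min-entropy. They leave open how to improve on the quadratic cost of the plug-in estimator. For the Shannon entropy rate of reversible chains, Han et al.\ \cite{Han} show that the sample complexity is of order $K^2/\log K$. Their upper bound uses the fact that the Shannon rate is an average of row entropies.

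For independent samples, the falling-factorial estimator and the distinction between integer and non-integer orders appear in \cite{AOST}. Sharp results are in \cite{AK1,AK2,Skorski}. We use several devices from this literature: a hidden heavy coordinate \cite{AK1,Skorski}, polynomial approximation and moment matching \cite{JVHW,WY}, and priors built from random symmetric weights \cite{Han}.

The sensitivity formula behind \cite{GBB} is due to Borkar \cite{Borkar}. It is shown in \cite{CCF,BCN}, for low-rank matrices, that eigenvalues of an asymmetrically sampled symmetric matrix can be more accurate than singular values. Spectral bounds for inhomogeneous random digraphs in terms of the maximal expected degree are given in \cite{BBK}. We need a bound with no hypothesis on the rank, the eigenvectors, the eigenvalue gap or the degrees, and we prove one in Theorem~\ref{perron}. Its proof uses a simple variant of the graph-sum bound of Mingo and Speicher \cite{MS} and a Poisson form of Janson's inequality \cite{Janson}. Both are proved below.

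\subsection{Our Contributions}

Our results are as follows.
\begin{itemize}
\item For reversible chains with stationary probabilities at least $\pi_*$, and for integer $\alpha\ge2$ or $\alpha=\infty$, the sample complexity at accuracy $\varepsilon$ and confidence $1-\delta$ is
\[
\Theta\Big(\frac{K^{1-1/\alpha}\log(K/\delta)}{\pi_*\varepsilon^2}\Big),
\]
with absolute constants, in the range given in Remark~\ref{match}. This answers the question of \cite{OS} and also strengthens their lower bound.
\item For non-integer $\alpha>1$, fixed small $\varepsilon$ and $\pi_*=1/(2K)$, the sample complexity is of order $K^2/(\varepsilon^{1/\alpha}\log K)$.
\item If reversibility is dropped, no estimator has polynomial sample complexity. The correct order is $\exp(\Theta(\log^2K))$.
\end{itemize}

\section{Problem Framework}
\label{framework}

We observe $X_0,\dots,X_n$ from a stationary irreducible Markov chain on $S=\{1,\dots,K\}$, $K\ge2$. The transition matrix $P=(p(i,j))$ and the stationary distribution $\pi$ are unknown. We write $\spr$ for the spectral radius, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $(N)_k=N(N-1)\cdots(N-k+1)$. The constants $c,C$ may change from line to line.

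For $1<\alpha<\infty$, the R\'enyi entropy rate is
\begin{equation}\label{risk}
H_\alpha=\frac{1}{1-\alpha}\lim_{\ell\to\infty}\frac1\ell\log\E\Big[e^{(\alpha-1)\sum_{t<\ell}\log p(X_t,X_{t+1})}\Big]=\frac{\log\lambda}{1-\alpha},
\end{equation}
where $\lambda=\spr(Q)$ and $Q(i,j)=p(i,j)^\alpha$. The row sums of $Q$ give $K^{1-\alpha}\le\lambda\le1$. The min-entropy rate $H_\infty$ is the exponential decay rate of the probability of the most likely path. Equivalently, $e^{-H_\infty}$ is the largest geometric mean of the transition probabilities around a cycle. We have $0\le H_\infty\le H_\alpha\le\log K$.

\begin{assum}\label{assum}
The chain is reversible, $\min_i\pi_i\ge\pi_*$, and every eigenvalue of $P$ other than $1$ has modulus at most $1-\gamma$, where $0<\gamma\le1$.
\end{assum}

The sample complexity $n^*$ is the least $n$ for which some estimator $\hat H$, possibly randomized, satisfies $\PP(|\hat H-H_\alpha|>\varepsilon)\le\delta$ for all such chains. Throughout, $0<\delta\le1/4$.

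\begin{remark}
The plug-in estimator substitutes the empirical transition matrix in \eqref{risk}. Suppose $p(i,j)\equiv1/K$ and $n\gg K\log K$. With high probability each empirical row has at most $2n/K$ nonzero entries, so the estimate is at most $\log(2n/K)$. Since $H_\alpha=\log K$, this estimator needs $\Omega(K^2)$ samples.
\end{remark}

The limit in \eqref{risk} is a risk-sensitive cost, with single-stage cost $\log p(i,j)$ and risk parameter $\alpha-1$. Let $V>0$ satisfy $QV=\lambda V$. As in \cite{GBB}, define the importance ratio and the twisted kernel by
\[
\rho(i,j)=\frac{p(i,j)^{\alpha-1}V(j)}{\lambda V(i)},\qquad \tilde p(i,j)=p(i,j)\rho(i,j).
\]
Under Assumption~\ref{assum}, the twisted chain is reversible with respect to $\tilde d(i)=\pi_i^\alpha V(i)^2$. Its symmetric form is
\begin{equation}\label{defA}
A(i,j)=\sqrt{\frac{\tilde d(i)}{\tilde d(j)}}\,\tilde p(i,j)=\frac{(p(i,j)p(j,i))^{\alpha/2}}{\lambda}.
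\end{equation}
Thus $A$ is symmetric and nonnegative, $\|A\|=1$, and $A^t(i,i)$ is the $t$-step return probability of the twisted chain.

\section{Collision Algorithm for the R\'enyi Entropy Rate}
\label{algo}

We first extract independent counts from the trajectory. Let $n$ be even, let $\nu_i$ be the number of visits to $i$ at times $0\le t<n/2$, and put $m_i=\nu_i/6$. Draw independent variables $\tau_i\sim\Poi(m_i)$. Among the first $\tau_i$ transitions out of $i$ from time $n/2$ onwards, let $N_{ij}$ be the number that go to $j$. For the analysis we continue the chain beyond time $n$, so that these counts are always defined.

We use the Bernstein inequality of \cite[Theorem 3.3]{Paulin}. For a stationary reversible chain with spectral gap at least $\gamma$ and a function with $|f-\E_\pi f|\le1$, it states that
\[
\PP\Big(\Big|\sum_{t=1}^\ell f(X_t)-\ell\,\E_\pi f\Big|\ge y\Big)\le2\exp\Big(-\frac{\gamma y^2}{4\ell\Var_\pi f+10y}\Big).
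\]
In particular, the number $\nu$ of visits to $i$ during $\ell$ consecutive times satisfies
\begin{equation}\label{visits}
\PP(|\nu-\ell\pi_i|\ge x\ell\pi_i)\le2e^{-x^2\ell\pi_i\gamma/14},\qquad0<x\le1.
\end{equation}

\begin{lem}\label{counts}
Given $X_0,\dots,X_{n/2}$, the counts $N_{ij}$ are independent and $N_{ij}\sim\Poi(m_ip(i,j))$. With probability at least $1-5Ke^{-n\pi_*\gamma/112}$, all the transitions used occur by time $n$, and
\begin{equation}\label{pilot}
n\pi_i/24\le m_i\le n\pi_i/8\quad\text{for all }i.
\end{equation}
\end{lem}
\begin{proof}
From time $n/2$ onwards, generate the chain from independent lists, one for each state $i$, of i.i.d.\ samples from $p(i,\cdot)$ (a device of Billingsley, see \cite{Han}). The first claim is then Poisson thinning. By \eqref{visits} with $x=1/2$, each half of the trajectory visits each $i$ between $n\pi_i/4$ and $3n\pi_i/4$ times, except with probability $4Ke^{-n\pi_*\gamma/112}$. This gives \eqref{pilot} and at least $2m_i$ available transitions out of $i$. Finally, $\PP(\tau_i>2m_i\mid m_i)\le e^{-m_i/3}$.
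\end{proof}

Now let $\alpha\ge2$ be an integer. The single-stage cost is not observed in our problem. We therefore replace the factor $p(i,j)^{\alpha-1}$ in the ratio $\rho(i,j)$ by $(N_{ij}-1)_{\alpha-1}/m_i^{\alpha-1}$, which uses the other transitions from $i$ to $j$. Summing these ratios over the $N_{ij}$ transitions and dividing by $m_i$ gives
\begin{equation}\label{defQ}
\hat R(i,j)=\frac{\hat Q(i,j)V(j)}{\lambda V(i)},\qquad\text{where}\quad\hat Q(i,j)=\frac{(N_{ij})_\alpha}{m_i^\alpha}.
\end{equation}
The conditional mean of $\hat R$ is the twisted kernel, and $\spr(\hat R)=\spr(\hat Q)/\lambda$. We will show that $\spr(\hat R)$ is close to one. The eigenvector $V$ enters only this analysis, and the algorithm does not need it.

\begin{algorithm}[h]
\caption{Collision Estimator of the Entropy Rate}\label{alg}
\textbf{Input}: $X_0,\dots,X_n$ and $\alpha\in\{2,3,\dots\}\cup\{\infty\}$
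\begin{algorithmic}[1]
\STATE Compute $m_i$ from the first half and draw $\tau_i\sim\Poi(m_i)$.
\STATE Compute the counts $N_{ij}$ from the second half.
\STATE If $\alpha<\infty$, return $(1-\alpha)^{-1}\log\spr(\hat Q)$, with $\hat Q$ as in \eqref{defQ}.
\STATE If $\alpha=\infty$, return $-\frac12\log\max_{i,j}N_{ij}N_{ji}/(m_im_j)$.
\STATE If the data run out or the result is undefined, return $0$ instead.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{analysis}

We work first in a general setting. Let $A$ be any symmetric nonnegative $K\times K$ matrix with $\|A\|=1$, and let $\alpha\ge1$ be an integer. All entries of all powers of $A$ lie in $[0,1]$. For each directed edge $e\in S\times S$, put $s_e=A(e)^{1/\alpha}\le1$ and fix a number $M_e\ge M>0$. Let
\[
N_e\sim\Poi(M_es_e)\ \text{ independently},\qquad Y(e)=(N_e)_\alpha/M_e^\alpha.
\]
Then $\E Y=A$.

\begin{thm}\label{perron}
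There is an absolute constant $C$ such that, if $0<\eta\le1$ and $M\ge C\alpha^2\eta^{-2}\log(K/\delta)$, then
\[
\PP(|\log\spr(Y)|>\eta)\le\delta.
\]
\end{thm}

\begin{remark}
The matrices $Y$ and $A$ need not be close. Let $A(1,j)=A(j,1)=(K-1)^{-1/2}$ for $j\ne1$, with all other entries zero. Fix $\alpha$ and let $M_e=M$ be a power of $\log K$. The first row of $Y$ typically has $K^{1/2+o(1)}$ nonzero entries, each at least $M^{-\alpha}$. Hence $\|Y-A\|\ge K^{1/4-o(1)}$.
\end{remark}

The proof uses four lemmas. A walk of length $\ell$ with edges $e_1,\dots,e_\ell$ has $\alpha\ell$ \emph{slots} $(t,r)$, where $1\le t\le\ell$ is the \emph{step} and $1\le r\le\alpha$. The first lemma controls the upper tail.

\begin{lem}\label{moment}
For all $a,b\in S$ and $\ell\ge1$, we have $\E Y^\ell(a,b)\le\exp(\alpha^2\ell^2/(2M))$.
\end{lem}
\begin{proof}
Place $N_e$ distinct balls on each edge $e$. For a given walk, $\prod_t(N_{e_t})_\alpha$ counts the ways to give each slot $(t,r)$ a ball on $e_t$, with different balls for the slots of one step. Group these assignments by the partition $\mathcal P$ of the slots into blocks that receive the same ball. No block contains two slots of one step.

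Given such a $\mathcal P$, divide the steps into classes by the equivalence relation generated by sharing a block. A walk contributes only if the steps of each class use the same edge. In that case, since $\E(N_e)_k=(M_es_e)^k$, a block of size $k$ on the edge $e$ contributes a factor $s_eM_e^{1-k}\le s_eM^{1-k}$ to $\E\prod_tY(e_t)$. Every class contains at least $\alpha$ blocks, and $s_e\le1$. Therefore
\begin{equation}\label{partition}
\E Y^\ell(a,b)\le\sum_{\mathcal P}M^{|\mathcal P|-\alpha\ell}\sum_{\text{walks}}\ \prod_{\text{classes}}A(\text{edge of the class}),
\end{equation}
where the inner sum is over the contributing walks from $a$ to $b$.

We claim that the inner sum is at most one. Take the directed path $0\to1\to\dots\to\ell$ and glue together the steps of each class, to obtain a directed multigraph $\Gamma$. The contributing walks are the labelings of the vertices of $\Gamma$ by $S$ in which the images of $0$ and $\ell$ have labels $a$ and $b$.

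Build up $\Gamma$ from these two images as follows. Take the first edge along the path that is not yet present. Its tail is present. From its head, follow a shortest directed path to a vertex that is present; one exists because the image of $\ell$ is present. This adds a directed path whose endpoints are old and whose edges and interior vertices are new. Repeat until all of $\Gamma$ is present. Now sum over the interior labels of the added paths in reverse order. A path of length $k$ yields an entry of $A^k$, which is at most one. This proves the claim.

To bound the outer sum in \eqref{partition}, insert the slots one at a time. Slot number $k+1$ either starts a block or joins one of at most $k$ blocks. So the sum is at most $\prod_{k<\alpha\ell}(1+k/M)\le\exp(\alpha^2\ell^2/(2M))$.
\end{proof}

For the lower tail we count closed walks of a suitable length $T$. We choose $T$ so that, after discounting, the shorter return probabilities are summable. Fix $0<u\le1$ and define
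\[
h(t)=\min\{1,e^{(2-\sqrt{ut})/5}\},\qquad t\ge0.
\]

\begin{lem}\label{scale}
There are a state $a$, an even integer $T$ with $2/u\le T\le4\log(eK)/u$, and a number $\sigma\in[e^{-5u/4},1]$, such that $A^T(a,a)=\sigma^T$ and, for all $i,j$,
\[
A^t(i,j)\le\sigma^t\quad(0\le t\le T),\qquad A^t(i,j)\le\sigma^th(t)\quad(0\le t\le T/2).
\]
\end{lem}
\begin{proof}
Let $\varphi_k$ be an orthonormal eigenbasis of $A$, with eigenvalues $\xi_k\in[-1,1]$. For $t>0$ put
\[
\sigma(t)=\max_i\Big(\sum_k|\xi_k|^t\varphi_k(i)^2\Big)^{1/t}.
\]
By Jensen's inequality, $\sigma(t)$ is nondecreasing. Since $1$ is an eigenvalue, $K^{-1/t}\le\sigma(t)\le1$. By Cauchy--Schwarz, $A^t(i,j)\le\sigma(t)^t$. For even $t$, some diagonal entry attains this bound.

Let $T_0$ and $T_1$ be the least powers of two that are at least $2/u$ and $2\log(eK)/u$, respectively. Choose $T$ to maximize $\log\sigma(t)+\sqrt{u/t}$ over the powers of two in $[T_0,T_1]$, and put $\sigma=\sigma(T)$. Comparison with $T_1$ gives $\log\sigma\ge-u/2-u/\sqrt2\ge-5u/4$. The first inequality of the lemma follows from monotonicity. So does the second when $t\le4/u$, since then $h(t)=1$.

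If $4/u<t\le T/2$, let $t'$ be the least power of two with $t'\ge t$. Then $T_0\le t'\le T/2$ and $t'<2t$. By the choice of $T$,
\[
\log\sigma(t)\le\log\sigma(t')\le\log\sigma-(1-2^{-1/2})\sqrt{u/t'}\le\log\sigma-\tfrac15\sqrt{u/t}.
\]
Multiplying by $t$ completes the proof.
\end{proof}

Let $\omega$ range over the closed walks of length $T$ from $a$ whose weight $w(\omega)=\prod_tA(e_t)$ is positive. Let $k_\omega(e)$ be $\alpha$ times the number of steps of $\omega$ that use $e$. Define
\[
Z=Z(N)=\sum_\omega\prod_e\frac{(N_e)_{k_\omega(e)}}{M_e^{k_\omega(e)}}.
\]
Since $(N)_{\alpha l}\le((N)_\alpha)^l$, we have
\begin{equation}\label{Z}
Z\le Y^T(a,a)\le\spr(Y)^T,\qquad\E Z=\sum_\omega w(\omega)=\sigma^T.
\end{equation}

\begin{lem}\label{variance}
Put $x=10^6\alpha^2/(u^2M)$. If $x\log(eK)\le1/2$, then $\Var Z\le4x(\E Z)^2$.
\end{lem}
\begin{proof}
For $N\sim\Poi(\mu)$,
\[
\E[(N)_l(N)_{l'}]=\mu^{l+l'}\sum_k\binom lk\binom{l'}kk!\,\mu^{-k}.
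\]
Hence $\E Z^2$ is a sum over pairs of walks $\omega,\omega'$ and over partial matchings between their slots. Matched slots must lie on the same edge. The summand is $w(\omega)w(\omega')$, times a factor $(M_es_e)^{-1}$ for each matched pair on an edge $e$. The empty matching gives $(\E Z)^2$.

For a set $U$ of $k\ge1$ slots, list their steps with multiplicity as $t_1\le\dots\le t_k$, and put $t_0=0$ and $t_{k+1}=T+1$. Define the gaps $g_r=(t_{r+1}-t_r-1)_+$ for $0\le r\le k$. Let $r_*$ be the first index of a largest gap, and set
\[
\Phi(U)=\prod_{r\ne r_*}h(g_r).
\]
The sum of the gaps lies between $T-k$ and $T$. In particular $g_r\le T/2$ for $r\ne r_*$.

Fix a matching between slot sets $U$ and $U'$ of size $k$. Fix $\omega$ and sum over $\omega'$. A step of $\omega'$ with $l\ge1$ matched slots has its edge $e$ prescribed by $\omega$, and contributes $s_e^{\alpha-l}M_e^{-l}\le M^{-l}$. The other steps form stretches of lengths $g_r$ with prescribed endpoints, and each stretch sums to an entry of $A^{g_r}$. By Lemma~\ref{scale}, the sum over $\omega'$ is at most $M^{-k}\sigma^{T-k}\Phi(U')$. The sum over $\omega$ then gives a factor $\sigma^T$. The roles of the two walks can be exchanged, so
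\begin{equation}\label{varsum}
\frac{\Var Z}{(\E Z)^2}\le\sum_{k\ge1}\frac{k!}{(\sigma M)^k}\sum_{|U|=|U'|=k}\min\{\Phi(U),\Phi(U')\}.
\end{equation}

A set $U$ is determined by the second coordinates of its slots, the index $r_*$, and the $k$ differences $t_{r+1}-t_r$ with $r\ne r_*$. Also
\[
\sum_{d\ge0}\sqrt{h((d-1)_+)}\le2+e^{1/5}\int_0^\infty e^{-\sqrt{ut}/10}\,dt\le\frac{250}u=:B.
\]
It follows that
\[
\sum_{|U|=k}\Phi(U)\le\sum_{|U|=k}\sqrt{\Phi(U)}\le\alpha^k(k+1)B^k\le(2\alpha B)^k.
\]
Bounding the minimum in \eqref{varsum} by the geometric mean shows that the inner sum is at most $(2\alpha B)^{2k}$. Bounding it by $\Phi(U')$ shows that the inner sum is at most $\binom{\alpha T}k(2\alpha B)^k$. Since $\sigma\ge1/4$, we have $4\alpha^2B^2/(\sigma M)\le x$. Since also $T/(2B)\le\log(eK)$, the $k$th term of \eqref{varsum} is at most
\[
\big(x\min\{k,T/(2B)\}\big)^k\le xk\,2^{-(k-1)}.
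\]
These bounds sum to $4x$.
\end{proof}

The next lemma is the argument of \cite{Janson}, written for Poisson counts.

\begin{lem}\label{janson}
$\PP(Z\le\E Z/2)\le\exp(-(\E Z)^2/(8\Var Z))$.
\end{lem}
\begin{proof}
For $N\sim\Poi(\mu)$ we have $\E[(N)_lf(N)]=\mu^l\E f(N+l)$. Hence, for $F\ge0$,
\begin{equation}\label{shift}
\E[ZF(N)]=\sum_\omega w(\omega)\E F(N+k_\omega).
\end{equation}
Put $D_\omega=Z(N+k_\omega)-Z(N)$. By Vandermonde's identity, $D_\omega$ is a nonnegative combination of products of falling factorials. So $D_\omega$, like $Z$, is nondecreasing in every $N_e$. Taking $F=Z$ in \eqref{shift} gives $\sum_\omega w(\omega)\E D_\omega=\Var Z$.

Let $\psi(y)=\E e^{-yZ}$ for $y\ge0$. By \eqref{shift} and Harris's inequality,
\[
-\psi'(y)=\sum_\omega w(\omega)\E[e^{-yZ}e^{-yD_\omega}]\ge\psi(y)\sum_\omega w(\omega)(1-y\E D_\omega)=\psi(y)(\E Z-y\Var Z).
\]
Thus $\log\psi(y)\le-y\E Z+y^2\Var Z/2$. Apply Markov's inequality to $e^{-yZ}$ with $y=\E Z/(2\Var Z)$.
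\end{proof}

\begin{proof}[Proof of Theorem~\ref{perron}]
Take $\ell=\lfloor\eta M/\alpha^2\rfloor\ge\eta M/(2\alpha^2)$. Since $\spr(Y)^\ell\le\sum_{a,b}Y^\ell(a,b)$, Lemma~\ref{moment} gives
\[
\PP(\spr(Y)>e^\eta)\le K^2e^{-\eta\ell/2}\le K^2e^{-\eta^2M/(4\alpha^2)}.
\]
Next take $u=\eta/2$. For large $C$, the hypothesis of Lemma~\ref{variance} holds. By Lemmas~\ref{variance} and~\ref{janson}, we have $Z>\sigma^T/2$ except with probability $e^{-1/(32x)}$. On this event, \eqref{Z} gives $\spr(Y)\ge\sigma2^{-1/T}\ge e^{-2u}=e^{-\eta}$. Both failure probabilities are at most $\delta/2$ when $C$ is large.
\end{proof}

We now return to the Markov chain. We read $1/\alpha$ as $0$ when $\alpha=\infty$.

\begin{thm}\label{upper}
Let Assumption~\ref{assum} hold. Suppose that $\alpha\ge2$ is an integer and $0<\varepsilon\le1/(\alpha-1)$, or that $\alpha=\infty$ and $0<\varepsilon\le1$. There is an absolute constant $C$ such that Algorithm~\ref{alg} has error at most $\varepsilon$ with probability at least $1-\delta$ whenever
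\[
n\ge\frac{C\log(K/\delta)}{\pi_*}\Big(\frac{e^{(1-1/\alpha)H_\alpha}}{\varepsilon^2}+\frac1\gamma\Big).
\]
Here $e^{(1-1/\alpha)H_\alpha}\le K^{1-1/\alpha}$.
\end{thm}
\begin{proof}
The exceptional event of Lemma~\ref{counts} has probability at most $\delta/2$. Condition on a first half for which \eqref{pilot} holds.

Let $\alpha<\infty$ and take $A$ from \eqref{defA}. By reversibility, $s_{ij}=\lambda^{-1/\alpha}p(i,j)\sqrt{\pi_i/\pi_j}$. Put
\[
M_{ij}=m_i\lambda^{1/\alpha}\sqrt{\pi_j/\pi_i}\ \ge\ M:=n\pi_*\lambda^{1/\alpha}/24.
\]
Then $N_{ij}\sim\Poi(M_{ij}s_{ij})$, and
\[
Y(i,j)=(\pi_i/\pi_j)^{\alpha/2}\,\hat Q(i,j)/\lambda=\sqrt{\tilde d(i)/\tilde d(j)}\,\hat R(i,j).
\]
Hence $\spr(Y)=\spr(\hat Q)/\lambda$. Apply Theorem~\ref{perron} with $\eta=(\alpha-1)\varepsilon$ and with $\delta/2$ in place of $\delta$. Its hypothesis holds because $\alpha/(\alpha-1)\le2$ and $\lambda^{-1/\alpha}=e^{(1-1/\alpha)H_\alpha}$.

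Let $\alpha=\infty$. A cycle and its reversal have the same probability, so $e^{-H_\infty}=\max_{i,j}\sqrt{p(i,j)p(j,i)}$. Define $s_{ij}$, $M_{ij}$ and $M$ as above, with $e^{-H_\infty}$ in place of $\lambda^{1/\alpha}$. Then $s_{ij}=s_{ji}$ and $\max_{i,j}s_{ij}=1$. By the Poisson Bernstein inequality, $|N_{ij}/M_{ij}-s_{ij}|\le\varepsilon/2$ for all $i,j$, except with probability $2K^2e^{-\varepsilon^2M/10}\le\delta/2$. On this event,
\[
e^{H_\infty-\hat H}=\max_{i,j}\sqrt{\frac{N_{ij}N_{ji}}{M_{ij}M_{ji}}}\in[1-\varepsilon/2,1+\varepsilon/2].\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}
\label{lower}

The factor $\log K$ does not appear for independent samples of fixed integer order. It is necessary here because any one of many states can determine the Perron root.

\begin{thm}\label{lowerthm}
There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$, $\alpha\in[2,\infty]$, $K^{-1/2}\le\varepsilon\le1$, $\pi_*\le1/(2K)$ and $\gamma\le3/4$,
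\[
n^*\ge\frac{cK^{1-1/\alpha}\log(K/\delta)}{\pi_*\varepsilon^2}.
\]
\end{thm}
\begin{proof}
Split $S$ into sets $J$ and $F$ with $|J|=\lfloor\sqrt K\rfloor$. Put $r=2\pi_*$, $\theta=2K^{1/\alpha-1}$ and $\theta'=\theta e^{3\varepsilon}$. From a state of $F$, the chain moves to each $j\in J$ with probability $r$. At $j\in J$, it stays with probability $\theta_j$. In both cases the remaining mass is spread uniformly on $F$. In the kernel $P_0$, every $\theta_j$ equals $\theta$. The kernel $P_j$, $j\in J$, differs only in that $\theta_j=\theta'$. Take $K_0$ so large that $|J|r\le1/4$, $\theta'\le1/4$ and $\theta'^2/\theta\le1/4$.

Each of these chains is reversible, with $\pi$ uniform on $F$ and $\pi_j=\pi(F)r/(1-\theta_j)$ on $J$. It follows that $\pi(F)\ge3/4$ and $\min_i\pi_i\ge\pi_*$. Every row dominates $3/4$ times the uniform law on $F$. So Assumption~\ref{assum} holds.

We claim that $H_\alpha(P_0)-H_\alpha(P_j)\ge3\varepsilon$. For $\alpha=\infty$, the two rates are $-\log\theta$ and $-\log\theta'$. For finite $\alpha$, let $v$ equal $1$ on $J$ and $y=|J|/K\le\varepsilon$ on $F$. Since $|F|^{1-\alpha}\le\theta^\alpha/2$, the matrix $Q$ of $P_0$ satisfies
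\[
Qv\le\theta^\alpha(1+y/2)\ \text{ on }J,\qquad Qv\le|J|K^{-\alpha}+y\theta^\alpha/2\le y\theta^\alpha\ \text{ on }F.
\]
Hence $\lambda(P_0)\le\theta^\alpha e^{\varepsilon/2}$. As $\lambda(P_j)\ge\theta'^\alpha$, the claim follows.

Suppose that $\hat H$ meets the required guarantee with $n$ transitions, and let $E=\{\hat H<H_\alpha(P_0)-\varepsilon\}$. Let $\PP_0$ and $\PP_j$ be the path laws of $P_0$ and $P_j$, all started from the stationary law of $P_0$. That law is pointwise at most $4/3$ times the stationary law of $P_j$. So $\PP_0(E)\le\delta$ and $\PP_j(E)\ge2/3$.

Let $L_j=d\PP_j/d\PP_0$, and let $\bar L$ be the average of the $L_j$. For $j\ne k$, the product $L_jL_k$ is the likelihood ratio of the chain with both rows changed, so $\E_0L_jL_k=1$. By Cauchy--Schwarz and symmetry,
\begin{equation}\label{test}
(5/12)^2\le\big(\E_0[(\bar L-1)1_E]\big)^2\le\delta\Var_0\bar L\le\delta\,\E_0L_j^2/|J|.
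\end{equation}

Consider the matrix $G(i,i')=p_j(i,i')^2/p_0(i,i')$, with $0/0=0$. Its rows other than $j$ are those of $P_0$. Row $j$ has $G(j,j)\le1/4$ and sum $1+\chi$, where
\[
\chi=\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le\min\{1/2,C\theta\varepsilon^2\}.
\]
The vector $z=1+2\chi1_{\{j\}}$ therefore satisfies $Gz\le(1+2r\chi)z$. Hence $\E_0L_j^2\le2(1+2r\chi)^n$. Together with \eqref{test}, this gives $2r\chi n\ge\log(|J|/(12\delta))\ge c\log(K/\delta)$.
\end{proof}

\begin{remark}\label{match}
When the hypotheses of Theorems~\ref{upper} and~\ref{lowerthm} both hold and $\gamma\ge\varepsilon^2K^{1/\alpha-1}$, the two bounds agree up to an absolute constant.
\end{remark}

\section{Non-integer Orders}
\label{nonint}

In this section $\alpha>1$ is a fixed non-integer, constants may depend on $\alpha$, and $\Lambda=\log K$. We need two scalar lemmas, both of the type used in \cite{JVHW,WY,AOST}.

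\begin{lem}\label{scalar}
Let $q=8\alpha$. For large $K$ there is a function $f$ such that, for every $\mu\ge0$ and independent $N,N'\sim\Poi(\mu)$, the variable $f=f(N,N')$ satisfies
\[
|\E f-\mu^\alpha|\le C(\Lambda^{-\alpha}+\mu^\alpha/\Lambda),\qquad\|f-\E f\|_q\le C(K^{1/4}+\mu^{\alpha-1/2}).
\]
\end{lem}
\begin{proof}
Let $d=\lfloor c_0\Lambda\rfloor$, where $c_0\le2/q$ is a small constant. Jackson's theorem, applied to $|x|^{2\alpha}$, gives a polynomial $\sum_{k\le d}b_kx^k$ within $Cd^{-2\alpha}$ of $x^\alpha$ on $[0,1]$. As this polynomial is bounded on $[0,1]$, its Chebyshev expansion gives $\sum_k|b_k|\le e^{C'd}$, with $C'$ independent of $c_0$. Define
\[
g(N)=\sum_{k\le d}b_k(2\Lambda)^{\alpha-k}(N)_k,\qquad f=g(N)1_{\{N'\le\Lambda\}}+N^\alpha1_{\{N'>\Lambda\}}.
\]
For $\mu\le2\Lambda$ we have $|\E g(N)-\mu^\alpha|\le C\Lambda^{-\alpha}$. Also $|g(N)|\le(2\Lambda)^\alpha e^{C'd+c_0N/2}$, so for all $\mu$,
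\begin{equation}\label{gq}
\|g(N)\|_q\le(2\Lambda)^\alpha e^{C'c_0\Lambda+c_0\mu}.
\end{equation}
For $x\ge-1$ we have $|(1+x)^\alpha-1-\alpha x|\le C(x^2+|x|^{\max(\alpha,2)})$. For $\mu\ge1$ we have $\|N-\mu\|_k\le C_k\sqrt\mu$. Together these give
\begin{equation}\label{plug}
|\E N^\alpha-\mu^\alpha|\le C\mu^{\alpha-1},\qquad\|N^\alpha-\mu^\alpha\|_q\le C\mu^{\alpha-1/2}\qquad(\mu\ge1).
\end{equation}

Suppose $\mu>2\Lambda$. Then $\PP(N'\le\Lambda)\le e^{-\mu/8}$. By independence and \eqref{gq}, $\|f-N^\alpha\|_q\le e^{-c\Lambda}$ if $c_0$ is small. Both claims now follow from \eqref{plug}.

Suppose $\mu\le2\Lambda$. Then \eqref{gq} gives $\|f\|_q\le K^{1/4}$ if $c_0$ is small. The bias is at most $C\Lambda^{-\alpha}+|\E N^\alpha-\mu^\alpha|\,\PP(N'>\Lambda)$. The last term is at most $C\mu^\alpha/\Lambda$ if $\mu\ge\Lambda/2$, and at most $C\Lambda^\alpha e^{-\Lambda/6}$ otherwise.
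\end{proof}

\begin{lem}\label{priors}
For every integer $d\ge1$ there are random variables $U,U'$ with values in $(0,d^2]$ whose first $d$ moments agree, such that $\E U^\alpha+\E U'^\alpha\le C$ and $|\E U^\alpha-\E U'^\alpha|\ge c$. The constants do not depend on $d$.
\end{lem}
\begin{proof}
Let $r=\lceil\alpha\rceil+2$ and $\mathcal X=\{1,4,\dots,d^2\}\cup\{\frac12,\frac13,\dots,\frac1{r+1}\}$. Expand in partial fractions:
\[
F(t)=\prod_{x\in\mathcal X}(1+t/x)^{-1}=\sum_{x\in\mathcal X}\frac{w_x}{t+x},\qquad w_x=x\prod_{x'\ne x}(1-x/x')^{-1}.
\]
Since $F(t)=O(t^{-d-r})$ at infinity, $\sum_xw_xx^k=0$ for $0\le k\le d$. The beta integral gives
\[
\sum_xw_xx^z=-\frac{\sin\pi z}\pi\int_0^\infty t^zF(t)\,dt
\]
for $-1<z<0$. By analytic continuation this holds at $z=\alpha$. On $[0,1]$ we have $F\ge\exp(-\sum_x1/x)\ge c$, so $|\sum_xw_xx^\alpha|\ge c$.

Next,
\[
\prod_{i\le d,\,i\ne j}|1-j^2/i^2|=\frac{(d-j)!\,(d+j)!}{2(d!)^2}\ge\frac12,
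\]
and $|1-j^2/x|\ge j^2$ for $0<x\le1/2$. Hence $|w_{j^2}|\le2j^{2-2r}$. For each of the $r$ nodes $x\le1/2$, the product $\prod_{j\le d}(1-x/j^2)$ lies in $[c,1]$, so $c\le|w_x|\le C$. Thus
\[
c\le\sum_x|w_x|\le\sum_x|w_x|(1+x^\alpha)\le C.
\]
The positive and negative parts of $w$ have equal mass. Normalize them to obtain the laws of $U$ and $U'$.
\end{proof}

\begin{thm}\label{nonintthm}
There are $c,C,\varepsilon_0>0$, depending only on $\alpha$, with the following property. Fix $0<\varepsilon\le\varepsilon_0$, $\delta$ and $\gamma\le3/4$. For all large $K$ and all $\pi_*\le1/(2K)$,
\[
\frac{cK^2}{\varepsilon^{1/\alpha}\log K}\le n^*\le\frac{CK}{\varepsilon^{1/\alpha}\pi_*\log K}.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} Put $M=n\pi_*/48$ and suppose $M\ge C_1K/(\varepsilon^{1/\alpha}\Lambda)$, with $C_1\ge1$ and $\varepsilon\le1$. Use fair coins to split each count of Lemma~\ref{counts} into two independent counts $N_{ij}^1,N_{ij}^2\sim\Poi(M_{ij}s_{ij})$, where now
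\[
M_{ij}=\tfrac12\sqrt{m_im_j},\qquad s_{ij}=p(i,j)\sqrt{m_i/m_j}.
\]
We estimate $\lambda$ by $\|\hat G\|$, where $\hat G(i,j)=f(N^1_{ij},N^2_{ij})/M_{ij}^\alpha$.

By \eqref{visits} with $x=K^{-1/4}$, we have $m_i=(1+o(1))n\pi_i/12$ for all $i$, with probability $1-o(1)$. Condition on such a first half. Then $M_{ij}\ge M$, and the matrix $G(i,j)=s_{ij}^\alpha$ equals $(1+o(1))\lambda A(i,j)$ uniformly in $i,j$. The entries are nonnegative, so $\|G\|=(1+o(1))\lambda$. Lemma~\ref{scalar} and $\lambda\ge K^{1-\alpha}$ give
\begin{equation}\label{bias}
\|\E\hat G-G\|\le CK(\Lambda M)^{-\alpha}+C\|G\|/\Lambda\le(CC_1^{-\alpha}\varepsilon+o(1))\lambda.
\end{equation}

Let $\Delta=\hat G-\E\hat G$. Since $\sum_js_{ij}^{2\alpha}\le\|G\|^2$, H\"older's inequality gives $\sum_js_{ij}^{2\alpha-1}\le CK^{1/(2\alpha)}\lambda^{2-1/\alpha}$. By Lemma~\ref{scalar} and $M\ge K/\Lambda$,
\[
\sum_j\|\Delta(i,j)\|_q^2\le C\Big(\frac{K^{3/2}}{M^{2\alpha}}+\frac{K^{1/(2\alpha)}\lambda^{2-1/\alpha}}M\Big)\le C\Lambda^{2\alpha}K^{-1/(2\alpha)}\lambda^2.
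\]
The same bound holds for columns. The entries of $\Delta$ are independent and centered. Symmetrization and the bound for matrix Rademacher series \cite[Theorem 4.1.1]{Tropp} give $\E\|\Delta\|\le2\sqrt{2\log(2K)}\,\E\Xi$, where $\Xi$ is the largest Euclidean norm of a row or column of $\Delta$. Bounding $\Xi^q$ by a sum of $2K$ terms and using Minkowski's inequality, we get
\[
\E\|\Delta\|\le C\Lambda^{\alpha+1/2}K^{1/q-1/(4\alpha)}\lambda=o(\lambda).
\]
Together with \eqref{bias} for large $C_1$, this proves the upper bound.

\emph{Lower bound.} Take $U,U'$ from Lemma~\ref{priors} with $d=\lceil4\Lambda\rceil$. Put $\beta=(C_2\varepsilon)^{1/\alpha}$, and take $\varepsilon_0\le1/C_2$. Let $W$ equal $1$ or $\beta U$ with equal probabilities, and define $W'$ from $U'$ in the same way. Their common mean $\bar w$ is at least $1/2$. For large $C_2$,
\begin{equation}\label{sep}
|\log\E W^\alpha-\log\E W'^\alpha|\ge c\beta^\alpha\ge3(\alpha-1)\varepsilon.
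\end{equation}

Let $R$ be a symmetric matrix whose entries on and above the diagonal are i.i.d.\ copies of $W$. Put $r_i=\sum_jR_{ij}$ and $p(i,j)=R_{ij}/r_i$. This chain is reversible with $\pi_i\propto r_i$. The entries of $R$ lie in $(0,d^2]$. By Hoeffding's inequality, with probability $1-o(1)$ and uniformly in $i\ne j$,
\[
r_i\sim K\bar w,\qquad\sum_lR_{il}^\alpha\sim K\,\E W^\alpha,\qquad\sum_lR_{il}R_{lj}\sim K\bar w^2.
\]
On this event $\pi_i\sim1/K$, and any two rows of $P^2$ are $o(1)$ apart in total variation. So Assumption~\ref{assum} holds. The row sums of $Q$ give $\lambda\sim K^{1-\alpha}\E W^\alpha/\bar w^\alpha$. The same statements hold for $W'$. By \eqref{sep}, a valid estimator would distinguish the two priors with sum of error probabilities at most $1/2+o(1)$.

We show that this is impossible for $n=\lfloor K^2/(128e\beta d)\rfloor$. Put $\kappa=16n/K^2$. Given $R$, let $O_{ij}\sim\Poi(\kappa R_{ij})$ be independent over ordered pairs. Listing the observations of row $i$ in random order produces $\Poi(\kappa r_i)$ i.i.d.\ samples from $p(i,\cdot)$. With probability $1-o(1)$, every list has at least $2n/K$ entries. By \eqref{visits}, with probability $1-o(1)$ a stationary path uses at most $2n/K$ transitions out of each state. Start from a uniform state and read successors from the lists. This simulates the path from $O$ alone, up to $o(1)$ in total variation. It remains to show that the two laws of $O$ are $o(1)$ apart.

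The observations for different unordered pairs are independent, and $O_{ij}+O_{ji}$ is sufficient for $R_{ij}$. The atom of $W$ and $W'$ at $1$ with weight $1/2$ is common to both priors. For each pair, we are thus comparing two Poisson mixtures whose mixing laws share $d$ moments and are supported in $[0,b]$, where $b=2\kappa\beta d^2\le d/(4e)$. Expanding $e^{-x}x^j/j!$ in powers of $x$ bounds their total variation distance by
\[
\sum_{j+l>d}\frac{b^{j+l}}{j!\,l!}=\sum_{k>d}\frac{(2b)^k}{k!}\le2^{-d}.
\]
Summing over the pairs gives at most $K^22^{-d}=o(1)$.
\end{proof}

\section{Non-reversible Chains}
\label{nonrev}

Reversibility gave the symmetry of $A$, which kept all entries of its powers below one. Without it, an extremely rare transition can close a cycle that determines $\lambda$. Let $\mathcal N_K$ be the class of irreducible chains with $\min_i\pi_i\ge1/(2K)$ in which any two rows of $P$ are within $1/2$ in total variation. These chains have constant mixing time.

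\begin{thm}\label{nonrevthm}
Fix $1<\alpha<\infty$, $\varepsilon>0$ and $\delta$. The sample complexity over $\mathcal N_K$ is $\exp(\Theta(\log^2K))$. The lower bound holds even if an error of $(\log K)/20$ is allowed.
\end{thm}
\begin{proof}
Let $K$ be large, $t=\lfloor\frac12\log_2K\rfloor$ and $w=\lfloor\sqrt K\rfloor$. Partition $S$ into blocks $S_0,\dots,S_{2t}$. The blocks $S_1,\dots,S_t$ have size $w$, the blocks $S_{t+1},\dots,S_{2t}$ are singletons, and $|S_0|\ge w$. The chain enters a block at a uniformly chosen state. From $S_k$ with $k<2t$, it moves to $S_{k+1}$ or $S_0$ with equal probabilities. From $S_{2t}$, it moves to $S_{t+1}$ with probability $q\le1/2$, and otherwise to $S_0$. Call this kernel $P_q$. Every row dominates half the uniform law on $S_0$, and $\pi(S_k)\ge2^{-k-1}$. Hence $P_q\in\mathcal N_K$.

Under $P_0$, a run of singleton states has length at most $t$. Every such run except the first is directly preceded by $t$ steps into $S_1,\dots,S_t$. So at least $(\ell-t)/2$ of any $\ell$ consecutive steps have probability at most $1/w$. This gives
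\[
H_\alpha(P_0)\ge H_\infty(P_0)\ge\tfrac12\log w.
\]
Now take $q=w^{-(1-1/\alpha)t/4}$. The singletons form a cycle of probability at least $2^{-t}q$, so $\lambda(P_q)\ge(2^{-t}q)^{\alpha/t}$. This gives
\[
H_\alpha(P_q)\le\frac{\alpha\log2}{\alpha-1}+\tfrac14\log w.
\]
For large $K$, the two rates differ by more than $(\log K)/10$. Both kernels contract total variation by a factor $1/2$, so their stationary laws are within $2q$. Their path laws are therefore within $(n+2)q$. Distinguishing them requires $(n+2)q\ge1/2$, and so $n\ge\exp(c\log^2K)$.

For the upper bound, take any chain in $\mathcal N_K$ and let $\ell=\lceil\log_2(4K)\rceil$. Then $P^\ell(i,j)\ge1/(4K)$ for all $i,j$, so some path of length $\ell$ from $i$ to $j$ has probability at least $1/(4K^\ell)$. Since $Q^\ell V=\lambda^\ell V\le V$, we get $V(j)\le(4K^\ell)^\alpha V(i)$.

Let $\hat p$ be a stochastic matrix within $\zeta$ of $p$ in every entry. Then
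\[
\Big|\sum_j\hat p(i,j)^\alpha V(j)-\lambda V(i)\Big|\le\alpha\zeta K^\alpha(4K^\ell)^\alpha\,\lambda V(i)\quad\text{for all }i.
\]
Hence the plug-in estimate has error at most $\varepsilon$ when $\zeta=\exp(-C\log^2K)$. Each block of $\ell$ steps ends at a given state with conditional probability at least $1/(4K)$. So if $n=\lceil\exp(C'\log^2K)\rceil$, every state is visited at least $n/(8K\ell)$ times with probability $1-o(1)$. For large $C'$, Hoeffding's inequality applied to that many transitions out of each state gives the required $\hat p$.
\end{proof}

\section{Conclusions}
\label{conclusion}

Writing the R\'enyi entropy rate as a risk-sensitive cost turns collision counts into an unbiased sample of a twisted kernel. For reversible chains, the Perron root of that sample concentrates even when the matrix itself does not. In particular, with $\pi_*=1/(2K)$ and a constant spectral gap, order $K^{3/2}\log K$ observations are necessary and sufficient to estimate the collision entropy rate to fixed accuracy. For non-integer orders only a logarithmic saving over $K^2$ is possible, and for general rapidly mixing chains no polynomial number of observations suffices.

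Our upper and lower bounds do not match for accuracies below $K^{-1/2}$, for spectral gaps below $\varepsilon^2K^{1/\alpha-1}$, or for non-integer orders with $\pi_*\ll1/K$. We have not treated orders $\alpha<1$. It would also be of interest to find a condition weaker than reversibility under which the collision estimator remains optimal.

\end{document}
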